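# Honest Confidence Limits for the Largest Eigenvalue in High-Dimension, Low-Sample-Size Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Confidence intervals for the largest eigenvalue $\lambda_1$ from high-dimension, low-sample-size (HDLSS) data rest on conditions on the unobserved noise. We study what is possible when coverage must hold in finite samples without those conditions. We construct a lower limit that is valid for every distribution with finite variances, and an upper limit that is valid whenever the first principal component score is normal.

We assess the limits at populations with a normal first score, bounded fourth moments and $\sum_{s\ge2}\lambda_s^2=o(\lambda_1^2)$. Let $\rho=\lambda_1/\mathrm{tr}(\Sigma)$ be the first contribution ratio. Both limits are consistent if $n^2\rho\to\infty$, whereas the sample eigenvalue needs $n\rho$ to be large. At Gaussian populations of this type with unknown eigenvectors, $n^2\rho\to\infty$ is necessary for any valid limit to be consistent. There the optimal length is $\lambda_1/\sqrt n+\mathrm{tr}(\Sigma)/n^2$, up to a squared logarithm in the second term.

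We also treat fixed $n\ge6$, with validity required only when the first score is normal and independent of the others. If the other eigenvalues equal one, the threshold for an informative interval is then $\lambda_1\asymp p^{3/4}$, rather than the $p^{1/2}$ of the asymptotic theory. Finally, we give an application to the first contribution ratio.

## 1 Introduction

In HDLSS data the dimension $p$ far exceeds the sample size $n$, and accumulated noise distorts the sample eigenvalues. See Hall et al. (2005) and Jung and Marron (2009). Yata and Aoshima (2010, 2012) removed the distortion by the cross-data-matrix (CDM) and noise-reduction (NR) methods. Ishii et al. (2014, 2016) obtained a chi-square limit for the NR estimator with $n$ fixed. The note [S], which is our starting point, gave a limit law for the CDM estimator under a weaker condition, and an NR confidence interval for the first contribution ratio. These results assume that the noise behaves well. We ask how many observations are needed before the data themselves can justify such an interval.

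Nakayama (2026) gave finite-sample error bounds for both methods, assuming independent sub-Gaussian components. Bykhovskaya et al. (2025) gave asymptotic intervals in signal-plus-noise models. For Gaussian or bounded data, Blanchard and Fermanian (2021) estimated norms of the covariance matrix $\Sigma$ with finite-sample guarantees. For bounded data, Martinez-Taboada and Ramdas (2026) gave observable bounds on $\|S-\Sigma\|$, where $S$ is the sample covariance matrix. However, even for Gaussian data, $\|S-\Sigma\|/\lambda_1\to0$ requires $n\rho\to\infty$ (Koltchinskii and Lounici, 2017). We show that the threshold for confidence limits at a dominant eigenvalue is $n^2\rho\to\infty$. We know of no earlier distribution-free limit that is consistent between these two scales.

Our lower bounds resample from a large finite population, a device used by Barber (2020) and Lee and Barber (2021) in distribution-free regression. Resampling alone adds variance, so it does not produce a spike that is much smaller than it appears. The new step is to couple the members of the finite population along an expander. This moves $\lambda_1$ in either direction and keeps the first score exactly normal.

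Let $x_1,\dots,x_n$ be i.i.d. copies of
$$x=\mu+\sum_{s}\lambda_s^{1/2}z_sh_s=\mu+\lambda_1^{1/2}z_1h_1+y .$$
Here $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $\Sigma$, with $\lambda_1>0$. The $h_s$ are orthonormal eigenvectors and the $z_s$ are the standardized scores. Put
$$\Sigma_2=\mathrm{Var}(y),\qquad \kappa=\mathrm{tr}(\Sigma_2),\qquad \sigma^2=\mathrm{tr}(\Sigma_2^2).$$
We use four classes of distributions on $\mathbb R^p$, in which any choice of eigenvectors is allowed:

- $\mathcal P$: all distributions with finite variances.
- $\mathcal P_N$: those with $z_1\sim N(0,1)$.
- $\mathcal P_N(M)$: those in $\mathcal P_N$ with $E(z_s^4)\le M$ whenever $\lambda_s>0$.
- $\mathcal P_I$: those in $\mathcal P_N$ with $z_1$ independent of $y$.

Fix $\alpha\in(0,1/2)$. Limits $L$ and $U$, possibly randomized, are *honest* at level $\alpha$ on a class if $P(L>\lambda_1)\le\alpha$ and $P(U<\lambda_1)\le\alpha$ for every member. A limit is *consistent* if its ratio to its target tends to one in probability. Asymptotics are taken as $p\to\infty$ with $n=n(p)$. We write $\psi_\alpha$ for the upper $\alpha$ point of $N(0,1)$, and $C$ for absolute constants.

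In Section 2, we construct honest limits and prove lower bounds for all such limits. In Section 3, we apply the results to the first contribution ratio. In Section 4, we compare sample sizes in a spiked model. Proofs are in the Appendix.

## 2 Honest Limits for the Largest Eigenvalue and Their Optimality

The conditions of [S] are the following.

**(A-i)** $\sigma^2/\lambda_1^2\to0$.

**(A-ii)** $\mathrm{Var}(\|y\|^2)/\lambda_1^2\to0$.

We use them only to evaluate length. Coverage never depends on them.

### 2.1 Trimmed Cross-Data-Matrix Limits

For a group of $\nu$ observations with data matrix $X_i$, write $A_i=(X_i-\overline X_i)/\sqrt{\nu-1}$. For two disjoint groups, the CDM estimator is the largest singular value of $A_1^TA_2$. Let $[t]_T=\max\{-T,\min(t,T)\}$.

Suppose $n\ge18$. Form two pilot groups of size $n_0=\lceil\sqrt n\rceil$ and two main groups of size $k=\lfloor n/2\rfloor-n_0$.

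**Step 1 (pilot).** From the pilot groups, compute the CDM estimator $\acute\lambda_0$ and its unit left singular vector $u_0$. Let $x_0$ be the mean of the second pilot group. Set
$$R=\max\{100,\min(n,\ n^2\acute\lambda_0/\|A_1\|_F^2)\},\qquad T^2=6\log R,$$
$$\eta=\frac{\alpha}{12\sqrt{\log R}},\qquad j=\lceil kR^{-3/2}\rceil,\qquad \omega=\frac{8T^2}{k},\qquad f(x)=\Big[\frac{(x-x_0)^TA_1u_0}{\acute\lambda_0}\Big]_T .$$
If $\acute\lambda_0=0$, take $R=100$ and $f=0$.

**Step 2 (trimming).** Discard the $j$ main observations farthest from $x_0$, breaking ties by independent uniform variables. Let $\tau$ be the smallest discarded squared distance. Let $I_1,I_2$ be the retained parts of the main groups, and put $K=2k-j$. Note that $|I_i|\ge k/2+1$.

**Step 3 (margin).** In each $I_i$, pair off the first $2l$ observations, where $l=\lceil k/4\rceil$. Let $d_{i1},\dots,d_{il}$ be the paired differences divided by $\sqrt2$. Define
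$$W=\frac1{l^2}\sum_{a,b}(d_{1a}^Td_{2b})^2,\qquad \Delta=\frac{2\omega}{\eta}\Big(2\sqrt W+\frac{40\tau}{k\eta}\Big).$$

**Step 4 (lower limit).** On $I_i$, let $m_i$ be the sample covariance vector of $x$ and $f(x)$, and let $\hat v_i$ be the sample variance of $f(x)$. Both use the divisor $|I_i|-1$. On $I_1\cup I_2$, with divisor $K$, let $\hat v$ and $\hat s$ be the mean and standard deviation of $\{f(x)-\bar f\}^2$. With $\psi=\psi_{\alpha-6\eta}$, put
$$v_-=\hat v-\frac{\psi\hat s}{\sqrt K}-\frac{(\psi+1)\omega}{\eta^2},$$
$$L_*=\Big(1-\frac{j}{2k\eta}\Big)_+\frac{(m_1^Tm_2-\Delta)_+}{\hat v_1\hat v_2}\Big(\frac1{v_-}+\frac{2\omega}{\eta\min_i\hat v_i^2}\Big)^{-1}.$$
Set $L_*=0$ unless $v_-$, $\hat v_1$ and $\hat v_2$ are all positive.

**Step 5 (upper limit).** Let $V_1,V_2$ be the sample variances of two independent samples of size $k$ from $[N(0,1)]_T$. Let $q$ be the lower $(\alpha-2\eta)$ quantile of $\zeta=\prod_i(V_i-j\omega)_+^{1/2}$. With $\acute\lambda$ the CDM estimator from the untrimmed main groups, put
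$$U_*=\acute\lambda/q+\Delta/q^2,$$
and $U_*=\infty$ if $q=0$.

**Theorem 2.1.** *For every $p$ and every $n\ge18$, $L_*$ is honest at level $\alpha$ on $\mathcal P$, and $U_*$ is honest at level $\alpha$ on $\mathcal P_N$.*

**Remark 2.1.** An upper limit needs some assumption, because a rare large observation can raise $\lambda_1$ arbitrarily (Bahadur and Savage, 1956). Here the assumption concerns only one score.

An oracle who knows $h_1$ would use the sample variance $\lambda_*$ of $h_1^Tx_1,\dots,h_1^Tx_n$. On $\mathcal P_N$, its exact chi-square limits are $\lambda_*(1\mp\psi_\alpha\sqrt{2/n})+O_p(\lambda_1/n)$.

**Theorem 2.2.** *Let $n\to\infty$. Assume (A-i), and that the populations belong to $\mathcal P_N(M)$ for some fixed $M$.*

*(i) If $n^2\rho\to\infty$, then $L_*$ and $U_*$ are consistent.*

*(ii) If (A-ii) holds, then*
$$L_*\ge\lambda_*(1-\psi_\alpha\sqrt{2/n})-e_n,\qquad U_*\le\lambda_*(1+\psi_\alpha\sqrt{2/n})+e_n,$$
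*where*
$$e_n=o_p\Big(\frac{\lambda_1}{\sqrt n}\Big)+O_p\Big(\frac{\mathrm{tr}(\Sigma)}{n^2}\log^2(2+n^2\rho)\Big).$$

### 2.2 Lower Bounds for All Honest Limits

Given the eigenvalues, let $\bar P$ be the law of a sample from $N(0,\Sigma)$ when the eigenvector matrix is first drawn uniformly from the orthogonal group. A probability bound under $\bar P$ holds for at least one orientation. For rotation-invariant procedures it holds for all orientations. Put
$$\delta=\frac{\lambda_1}{\sqrt n}+\frac{\mathrm{tr}(\Sigma)}{n^2}.$$

**Theorem 2.3.** *There is an absolute constant $M_0\ge3$ such that the following holds. Assume (A-i), and let $L$ and $U$ be honest at level $\alpha$ on $\mathcal P_N(M_0)$. The sample size may be fixed or growing.*

*(i) For each $\beta>0$ there is $c>0$, depending only on $\beta$, such that for all large $p$,*
$$\bar P\{L\le\lambda_1-c\min(\delta,\lambda_1)\}\ge1-\alpha-\beta,\qquad \bar P\{U\ge\lambda_1+c\delta\}\ge1-\alpha-\beta .$$

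*(ii) If $n^2\rho\to0$, then for every $\gamma\ge2$,*
$$\liminf\bar P(L\le\lambda_1/\gamma)\ge1-\alpha,\qquad\liminf\bar P(U\ge\gamma\lambda_1)\ge1-\alpha .$$

For Gaussian data, (A-i) implies (A-ii). Theorems 2.1 to 2.3 therefore give the following result.

**Corollary 2.1.** *Assume (A-i). Require honesty on $\mathcal P_N$, or only on $\mathcal P_N(M_0)$, and evaluate the limits under $\bar P$.*

*(i) A consistent honest lower limit exists if and only if $n^2\rho\to\infty$. The same holds for upper limits.*

*(ii) Honest limits with $U-L=O_p(\lambda_1/\sqrt n)$ exist only if $\liminf n^{3/2}\rho>0$. If $n^{3/2}\rho/\log^2n\to\infty$, then $[L_*,U_*]$ lies within the oracle interval enlarged by $o_p(\lambda_1/\sqrt n)$.*

**Remark 2.2.** Suppose that $n$ is fixed, (A-i) holds and $\rho\to0$. The proof of Theorem 2.3 produces populations in $\mathcal P_N(M_0)$ whose largest eigenvalue is any prescribed positive multiple of $\lambda_1$. A mixture of their sampling laws is within $o(1)$ of $\bar P$ in total variation. They violate (A-i), so there is no conflict with [S]. However, no diagnostic computed from the data can detect this violation asymptotically.

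### 2.3 Fixed Sample Size with an Independent First Score

In the simulations of [S], the first score is independent of the others. This assumption makes a diagnostic possible.

Let $n\ge6$, and divide the whole sample into groups of sizes $n_1=\lceil n/2\rceil$ and $n_2=n-n_1$. Let $\acute\lambda_1\ge\acute\lambda_2$ be the two largest singular values of $A_1^TA_2$. Let $q_-$ and $q_+$ be the $\alpha$ and $1-\alpha$ quantiles of $\prod_i\{\chi^2_{n_i-1}/(n_i-1)\}^{1/2}$, with independent factors. This is the limit law of $\acute\lambda_1/\lambda_1$ found in [S].

Fix $\eta\in(0,1)$ and put $\Delta_0=18n\acute\lambda_2/\eta^3$. Define
$$[L_0,U_0]=\Big[\frac{\acute\lambda_1-\Delta_0}{q_+},\frac{\acute\lambda_1+\Delta_0}{q_-}\Big]\quad\text{if }\ \Delta_0\|A_1\|_F^2<\eta\acute\lambda_1^2, \tag{2.1}$$
and $[L_0,U_0]=[0,\infty]$ otherwise.

**Theorem 2.4.** *Let $n\ge6$ be fixed.*

*(i) For every $p$, $L_0$ and $U_0$ are honest at level $\alpha+2\eta$ on $\mathcal P_I$.*

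*(ii) For populations in $\mathcal P_I$ with $\sigma\,\mathrm{tr}(\Sigma)/\lambda_1^2\to0$,*
$$L_0=\acute\lambda_1/q_++o_p(\lambda_1),\qquad U_0=\acute\lambda_1/q_-+o_p(\lambda_1).$$

*(iii) Let $\lambda_2=\dots=\lambda_p=1$, so that the condition in (ii) is $\lambda_1/p^{3/4}\to\infty$. If instead $p^{1/2}\ll\lambda_1\ll p^{3/4}$, then every $L$ that is honest at level $\alpha$ on $\mathcal P_I$ satisfies*
$$\liminf\bar P(L\le p^{1/2})\ge1-\alpha .$$

## 3 Application

We now turn to the first contribution ratio. Let $M\ge M_0$ be known, fix $\beta\in(0,1)$, and put $b_n=\{8M/(n\beta)\}^{1/2}$.

**Theorem 3.1.** *(i) For every $p$, every $n\ge18$ and every population in $\mathcal P_N(M)$,*
$$P\Big(\rho\in\Big[\frac{(1-b_n)_+L_*}{\mathrm{tr}(S)},\frac{(1+b_n)U_*}{\mathrm{tr}(S)}\Big]\Big)\ge1-2\alpha-\beta,$$
*where the interval is read as $[0,1]$ if $\mathrm{tr}(S)=0$. Along such populations, both endpoints are consistent if (A-i) holds and $n^2\rho\to\infty$.*

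*(ii) Assume (A-i), $\rho\to0$ and $n^2\rho=O(1)$. Then no interval whose coverage on $\mathcal P_N(M)$ is bounded away from zero has consistent endpoints under $\bar P$.*

**Remark 3.1.** In this setting, the sample size needed to certify a small contribution ratio is governed by $\rho^{-1/2}$.

## 4 Comparisons in a Spiked Model

Consider Gaussian data with $\lambda_1=p^a$, $1/2<a<1$, and $\lambda_2=\dots=\lambda_p=1$. Then $\rho\sim p^{a-1}$. In Table 1, the first two rows are known and the last two follow from Corollary 2.1.

**Table 1.** Required sample sizes.

| Goal | Requirement | $a=2/3$ |
|---|---|---|
| Consistent NR or CDM estimator | $n\to\infty$ | $n\to\infty$ |
| Consistent sample eigenvalue | $n\gg p^{1-a}$ | $p^{1/3}$ |
| Consistent honest limits | $n\gg p^{(1-a)/2}$ | $p^{1/6}$ |
| Honest interval of oracle length | $n\gg p^{2(1-a)/3}$, up to logarithms | $p^{2/9}$ |

The exponent $a=2/3$ used in the simulations of [S] also lies below the fixed-sample threshold $3/4$ of Theorem 2.4.

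Our numerical constants are conservative, and we make no claim about practical length at small $n$. We have not determined whether the logarithm in Theorem 2.2(ii) is needed, nor the optimal length when (A-i) fails.

## A Appendix

For Lemma A.1, condition on the pilot and on the indices, values and tie-breakers of the discarded observations. The retained observations are then i.i.d. from the population conditioned on an event $B$, on which $\|x-x_0\|^2\le\tau$. A subscript $B$ refers to this conditional law.

Put $\pi=P(B)$. By the law of total variance, $\pi\Sigma_B\preceq\Sigma$. Given only the pilot, $\pi$ is distributed as the $j$th largest of $2k$ independent uniform variables. Hence
$$E(1-\pi)=j/(2k+1),\qquad E(1/\pi)\le2 .$$

Let $s$ and $g$ be real functions of $x$ with $|g|\le T$. Their sample covariance on $I_i$ is a U-statistic with kernel $(s-s')(g-g')/2$. Hoeffding's variance bound gives
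$$\mathrm{Var}_B\{\widehat{\mathrm{cov}}_i(s,g)\}\le\frac{4T^2}{|I_i|}\mathrm{Var}_B(s)\le\omega\,\mathrm{Var}_B(s). \tag{A.1}$$

**Lemma A.1.** *Let a unit vector $h$ and a function $g$ with $|g|\le T$ be fixed under the conditioning. Put $m_i(g)=\widehat{\mathrm{cov}}_i(x,g)$ and $D_h=m_1(g)^T(I-hh^T)m_2(g)$. Then $P_B(D_h<-\Delta)\le2\eta$. If $\mathrm{Cov}_B(x,g)$ is a multiple of $h$, then also $P_B(D_h>\Delta)\le2\eta$.*

*Proof.* Put $F=\|\Sigma_B\|_F$. The case $F=0$ is trivial. We have $E_BW=F^2$ and $\|d_{ia}\|^2\le2\tau$. For independent paired differences $d,d'$, it follows that
$$\mathrm{Var}_B(W)\le\frac2lE_B(d^T\Sigma_Bd)^2+\frac1{l^2}E_B(d^Td')^4\le F^4(2t+t^2),\qquad t=\frac{2\tau}{lF}.$$
If $t\le\eta/5$, Chebyshev's inequality gives $P_B(W<F^2/4)\le\eta$. Otherwise $F<40\tau/(k\eta)$. In both cases,
$$P_B(\Delta<2\omega F/\eta)\le\eta. \tag{A.2}$$

Write $(I-hh^T)m_i(g)=b+e_i$, where $e_1,e_2$ are independent and centered. By (A.1), their covariance matrices are at most $\omega(I-hh^T)\Sigma_B(I-hh^T)$. Thus $E_B|e_1^Te_2|\le\omega F$. For a unit vector $w$ parallel to $b$,
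$$D_h=\|b\|^2+b^T(e_1+e_2)+e_1^Te_2\ge-\tfrac14\{w^T(e_1+e_2)\}^2+e_1^Te_2 .$$
So the negative part of $D_h$ has mean at most $2\omega F$. Under the additional hypothesis, $b=0$ and $E_B|D_h|\le\omega F$. Markov's inequality and (A.2) give both claims. □

**Proof of Theorem 2.1.** We argue conditionally on the pilot.

*The variance of $f$.* Let $v=\mathrm{Var}_B(f)$. If $v=0$, then $L_*=0$, so assume $v>0$. We claim that
$$P_B(v_->v)\le\alpha-4\eta. \tag{A.3}$$
The argument is in the spirit of Romano and Wolf (2000). Let $Y=(f-E_Bf)^2\in[0,4T^2]$ have standard deviation $s_Y$. Note that $\hat v\le\bar Y$.

If $s_Y\ge4T^2/(\eta\sqrt K)$, the Berry–Esseen error for $\bar Y$ is at most $\eta$. Otherwise, Chebyshev's inequality gives $P_B\{\bar Y-v>4T^2/(K\eta^{3/2})\}\le\eta$. Hence, except with probability $\alpha-5\eta$,
$$v\ge\hat v-\psi s_Y/\sqrt K-4T^2/(K\eta^{3/2}).$$
Also,
$$\hat s\ge\Big\{K^{-1}\sum(Y-v)^2\Big\}^{1/2}-|\bar Y-v|-4T|\bar f-E_Bf| .$$
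The absolute deviation of the first term from $s_Y$, and each of the other two terms, has mean at most $4T^2/\sqrt K$. Therefore $s_Y\le\hat s+12T^2/(\eta\sqrt K)$ except with probability $\eta$. Since $12T^2/K\le\omega$, (A.3) follows.

*The lower limit.* Choose a unit vector $h$ parallel to $\mathrm{Cov}_B(x,f)$. Write $h^Tx=bf+e$, where $b$ is a scalar and $\mathrm{Cov}_B(e,f)=0$. Put $v_e=\mathrm{Var}_B(e)$. Then
$$h^T\Sigma_Bh=b^2v+v_e,\qquad h^Tm_i=b\hat v_i+\widehat{\mathrm{cov}}_i(e,f).$$
By (A.1), except with probability $\eta$, we have $\widehat{\mathrm{cov}}_i(e,f)^2\le2\omega v_e/\eta$ for both $i$. The Cauchy–Schwarz inequality then gives
$$\Big(\frac{h^Tm_i}{\hat v_i}\Big)^2\le h^T\Sigma_Bh\,\Big(\frac1v+\frac{2\omega}{\eta\hat v_i^2}\Big),\qquad i=1,2 .$$
By Lemma A.1, $m_1^Tm_2-\Delta\le(h^Tm_1)(h^Tm_2)$ except with probability $2\eta$. Finally, $\pi\ge1-j/(2k\eta)$ except with probability $\eta$. Together with (A.3), these bounds give
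$$L_*\le\pi\,h^T\Sigma_Bh\le\lambda_1$$
except with probability $\alpha$.

*The upper limit.* Take $h=h_1$ and $g=[z_1]_T$. Since $(z_1-z_1')(g-g')\ge(g-g')^2$,
$$h_1^Tm_i(g)\ge\lambda_1^{1/2}\,\widehat{\mathrm{cov}}_i(g,g).$$
Define $u_i\in\mathbb R^k$ to have entries $(g-\bar g_i)/\sqrt{k-1}$ on $I_i$ and zero elsewhere, where $\bar g_i$ is the mean on $I_i$. For the main groups,
$$A_iu_i=\frac{|I_i|-1}{k-1}\,m_i(g).$$
Put $\tilde\zeta=\|u_1\|\|u_2\|$. By Lemma A.1, except with probability $2\eta$,
$$\acute\lambda\tilde\zeta\ge u_1^TA_1^TA_2u_2\ge\lambda_1\tilde\zeta^2-\Delta .$$

Deleting at most $j$ values in $[-T,T]$ reduces a centered sum of squares by at most $4jT^2$. Hence $\|u_i\|^2\ge V_i-j\omega$, where $V_i$ is the sample variance of $g$ on the untrimmed group. Given the pilot, $V_1,V_2$ have the law used in Step 5. Thus $\tilde\zeta\ge q$ except with probability $\alpha-2\eta$. On both events, $\lambda_1\le U_*$. □

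**Lemma A.2.** *Assume (A-i) and uniformly bounded fourth moments of the scores. For two groups of size $\nu\to\infty$, write $A_i=\lambda_1^{1/2}h_1a_i^T+Y_i$, where $h_1^TY_i=0$. The CDM estimator equals*
$$\lambda_1\|a_1\|\|a_2\|+O_p(\sigma/\sqrt\nu).$$
*With a suitable sign, its left singular vector $u$ satisfies*
$$h_1^TA_1u=\lambda_1^{1/2}\{1+o_p(1)\},\qquad\|\Sigma_2^{1/2}A_1u\|=O_p(\sigma/\sqrt\nu).$$

*Proof.* We have $\|a_i\|\to1$ in probability and $A_1^TA_2=\lambda_1a_1a_2^T+Z$, where $Z=Y_1^TY_2$. Since $E(Y_iY_i^T)=\Sigma_2$,
$$E\|Z\|_F^2=E\|\Sigma_2^{1/2}Y_1\|_F^2=\sigma^2,$$
$$E\|Za_2\|^2=E\|Z^Ta_1\|^2=E\|\Sigma_2^{1/2}Y_1a_1\|^2=\sum_{s\ge2}\lambda_s^2\,E\{\widehat{\mathrm{cov}}(z_1,z_s)^2\}=O(\sigma^2/\nu).$$
Let $Z'$ be $Z$ projected off $a_1$ on the left and off $a_2$ on the right. Then $\|Z-Z'\|=O_p(\sigma/\sqrt\nu)$ and $\|Z'\|=o_p(\lambda_1)$.

With probability tending to one, the leading singular triple of $\lambda_1a_1a_2^T+Z'$ is that of $\lambda_1a_1a_2^T$, and the gap is of order $\lambda_1$. Weyl's inequality gives the first claim. Wedin's inequality gives $\|u-a_1/\|a_1\|\|=O_p\{\sigma/(\lambda_1\sqrt\nu)\}$. The remaining claims follow from this and the displayed moments. □

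**Proof of Theorem 2.2.** For the pilot, Lemma A.2 gives $\acute\lambda_0/\lambda_1\to1$, and the moment bound gives $\|A_1\|_F^2/\mathrm{tr}(\Sigma)\to1$, both in probability. Thus $R$ has the order of $\max\{1,\min(n,n^2\rho)\}$.

*The margin.* We have $E_BW\le\mathrm{tr}(\Sigma^2)/\pi^2$, so $\sqrt W=O_p(\lambda_1)$. Let $\vartheta^2=\mathrm{Var}(\|x-\mu\|^2)$. By summing squared deviations, the $j$th largest value of $\|x-\mu\|^2$ is at most $\mathrm{tr}(\Sigma)+O_p(\vartheta\sqrt{k/j})$. Also $\|x_0-\mu\|^2=O_p\{\mathrm{tr}(\Sigma)\}$. Hence
$$\Delta=O_p\Big(\frac{\lambda_1\log^2n}{n}+\frac{\log^2R}{n^2}\big\{\mathrm{tr}(\Sigma)+\vartheta\min(R^{3/4},\sqrt n)\big\}\Big). \tag{A.4}$$
Here $\vartheta=O\{\mathrm{tr}(\Sigma)\}$ always, and $\vartheta=O(\lambda_1)$ under (A-ii).

By passing to subsequences, we may assume that $n^2\rho$ is bounded or diverges.

*Bounded $n^2\rho$.* Then $R=O_p(1)$. Since $R\ge100$, we have $j\omega\le0.23+o(1)$ and $q\ge1/2$ for large $n$. By (A.4), $U_*=O_p\{\mathrm{tr}(\Sigma)/n^2\}$. Since $L_*\ge0$ and $\lambda_1=O\{\mathrm{tr}(\Sigma)/n^2\}$, (ii) holds.

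*Diverging $n^2\rho$.* Now $R\to\infty$ and $\eta\to0$ in probability. Call a quantity *negligible* if it is
$$o_p(n^{-1/2})+O_p\{\log^2(2+n^2\rho)/(n^2\rho)\}.$$
The quantities $1/R$, $j\omega$, $j/(k\eta)$ and $\omega/\eta^2$ are negligible. By (A.4), $\Delta/\lambda_1=o_p(1)$, and $\Delta/\lambda_1$ is negligible under (A-ii). It therefore suffices, for both (i) and (ii), to prove the inequalities in (ii) with $e_n/\lambda_1$ equal to a negligible term plus $O_p(\Delta/\lambda_1)$.

Let $t_1,t_2$ be the sample variances of $z_1$ in the untrimmed main groups. Then
$$\sqrt{t_1t_2}=\lambda_*/\lambda_1+o_p(n^{-1/2}),\qquad\sqrt n(\sqrt{t_1t_2}-1)\Rightarrow N(0,2).$$
Clipping at $T$ decreases each variance by a nonnegative amount with mean $O(R^{-2})$. Hence $q$ differs negligibly from $1-\psi_\alpha\sqrt{2/n}$. Lemma A.2 gives $\acute\lambda=\lambda_*+o_p(\lambda_1/\sqrt n)$. This proves the inequality for $U_*$.

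For $L_*$, note that the pilot satisfies $E\|A_1^T(x_0-\mu)\|^2=\mathrm{tr}(\Sigma^2)/n_0$. By Lemma A.2, up to an irrelevant sign,
$$f=[az_1+a_0+\epsilon]_T,$$
where $a\to1$ and $a_0\to0$ in probability, and $E(\epsilon^2\mid\text{pilot})=o_p(n^{-1/2})$. Moreover,
$$|f-az_1-a_0|\le|\epsilon|+(|az_1+a_0|-T)_+ .$$
The right side has negligible conditional mean square.

The sum of $z_1^2$ over the discarded observations is at most $jT^2+O_p(nR^{-2})$. So trimming changes $t_i$ negligibly. Consequently $\hat v_i\to1$ in probability. By regressing $f$ on $z_1$, we also see that their sample correlation on $I_i$ differs negligibly from one. Lemma A.1 with $h=h_1$ now gives, with probability tending to one,
$$\frac{m_1^Tm_2-\Delta}{\lambda_1\sqrt{\hat v_1\hat v_2}}\ge\frac{\lambda_*}{\lambda_1}-O_p(\Delta/\lambda_1)-\text{negligible}. \tag{A.5}$$

Next, $f-[az_1+a_0]_T$ has conditional fourth moment at most $4T^2E(\epsilon^2\mid\text{pilot})=o_p(1)$. Also $jT^4/k=o_p(1)$. Hence the first four sample moments of $f$ on the retained data converge to those of $N(0,1)$, and $\hat s\to\sqrt2$. Since $K\hat v\ge2(k-j-1)\sqrt{\hat v_1\hat v_2}$,
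$$v_-/\sqrt{\hat v_1\hat v_2}\ge1-\psi_\alpha\sqrt{2/n}-\text{negligible}.$$
Substituting this and (A.5) into the definition of $L_*$ completes the proof. □

The next lemma is the construction behind all the lower bounds.

**Lemma A.3.** *Let $\lambda'>0$ and $D=|\lambda'-\lambda_1|$. Let $G$ be a symmetric $N\times N$ matrix with $G\mathbf 1=\mathbf 1$, with all other eigenvalues in $[-\varepsilon,\varepsilon]$, and with at most $dN$ nonzero off-diagonal entries, where $d\ge1$. Suppose that $\kappa>0$ and*
$$N\le\kappa^2/(800\sigma^2),\qquad1/N\le\varepsilon\le1/2,\qquad30N\varepsilon D\le\kappa .$$
*Then $3N<p$, and there is a random distribution $Q$ on $\mathbb R^{3N}$ with the following properties.*

*(a) Its covariance matrix has the eigenvalue $\lambda'$, with an exactly normal score. All other eigenvalues are at most $2\kappa/N+8\lambda_2$.*

*(b) Draw $Q$, and then draw $n$ i.i.d. observations from it. The law of their Gram matrix is within $Cn^2d/N$, in total variation, of the law of the Gram matrix under $\bar P$.*

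*(c) If $G$ is the transition matrix of a symmetric random walk on a group, all standardized scores of $Q$ have fourth moments at most an absolute constant $M_0$.*

*(d) If $N\to\infty$ and $\lambda_1+\lambda'=o(\kappa)$, the total variance of $Q$ is $\kappa\{1+o_p(1)\}$.*

*Proof.* Since $\kappa^2\le(p-1)\sigma^2$, we have $3N<p$.

*The noise.* We use a standard consequence of Gordon's (1985) inequalities and Gaussian concentration. If a matrix has $N$ independent $N(0,\Omega)$ columns, each of the bounds
$$s_{\max}\le\sqrt{\mathrm{tr}\,\Omega}+2\sqrt{N\|\Omega\|},\qquad s_{\min}\ge\sqrt{\mathrm{tr}\,\Omega}-4\sqrt{N\|\Omega\|}$$
on its singular values fails with probability at most $e^{-N/2}$.

Let $\Gamma$ be the Gram matrix of $N$ independent $N(0,\Sigma_2)$ vectors. Apply the first bound to $\Sigma_2$. Apply the second to the part of $\Sigma_2$ with eigenvalues at most $2\sigma^2/\kappa$, which has trace at least $\kappa/2$. Except with probability $2/N$, we obtain
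$$(\kappa/4)I\preceq\Gamma\preceq(2\kappa+8N\lambda_2)I. \tag{A.6}$$
If (A.6) fails, let $Q$ be a rank-one normal law with variance $\lambda'$. Otherwise choose $w_1,\dots,w_N\in\mathbb R^N$ with Gram matrix $\Gamma-(\kappa/4)I$.

*The loadings.* Solve $t+\varepsilon|t|=\lambda'-\lambda_1$. Then $|t|\le2D$. Put
$$V=\lambda_1\mathbf 1\mathbf 1^T+N(tG+\varepsilon|t|I).$$
We have $V\mathbf 1=N\lambda'\mathbf 1$, and the other eigenvalues of $V$ lie in $[0,2N\varepsilon|t|]\subset[0,\kappa]$. Since $|G_{ii}|\le1/N+\varepsilon$,
$$|V_{ii}-\lambda_1|\le3N\varepsilon|t|\le\kappa/5 .$$
Choose $v_1,\dots,v_N\in\mathbb R^N$ with Gram matrix $V$. Their mean satisfies
$$v_i^T\bar v=\|\bar v\|^2=\lambda'\quad\text{for all }i .$$
On the other hand, $v_i^Tv_{i'}=\lambda_1$ whenever $i\ne i'$ and $G_{ii'}=0$.

*The population.* Draw $z\sim N(0,1)$ and put $\nu=\lceil z^2\rceil$. Independently draw uniform labels $i_1,\dots,i_\nu,J$ from $\{1,\dots,N\}$ and a uniform sign $\varsigma$. Put
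$$\theta=\frac{z^2}{\nu^2}\sum_{a=1}^\nu(V_{i_ai_a}-\lambda_1).$$
Because $z^2\le\nu$, we have $|\theta|\le\kappa/5$. With $e_J$ the $J$th coordinate vector of $\mathbb R^N$, let $Q$ be the law of
$$\Big(\ \frac z\nu\sum_{a=1}^\nu v_{i_a},\quad w_J,\quad\varsigma\sqrt{\kappa/4-\theta}\;e_J\ \Big). \tag{A.7}$$

(a) The three blocks are uncorrelated. With $c_0=E(z^2/\nu)\in(0,1]$, the first has covariance matrix
$$\bar v\bar v^T+\frac{c_0}N\sum_i(v_i-\bar v)(v_i-\bar v)^T .$$
Thus $\bar v$ is an eigenvector with eigenvalue $\lambda'$, and its standardized score is exactly $z$. The other eigenvalues of this block are at most $\kappa/N$, as are those of the third block. Those of the second block are at most $\|\Gamma\|/N$, which (A.6) bounds.

(b) Consider $n$ independent draws of (A.7). Suppose that their labels $J$ are distinct. Suppose also that all their labels $i_a$, taken together, are distinct and that no two of them index a nonzero entry of $G$. The inner product of draws $r$ and $s$ is then exactly
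$$\lambda_1z^{(r)}z^{(s)}+\Gamma_{J_rJ_s}. \tag{A.8}$$
This includes $r=s$, where the three blocks contribute $\lambda_1z^2+\theta$, $\Gamma_{JJ}-\kappa/4$ and $\kappa/4-\theta$.

Conditionally only on the $J_r$ being distinct, (A.8) has the law of the Gaussian Gram matrix. The total variation distance is therefore at most the probability that (A.6) or one of the label conditions fails. Since $E\nu^2\le6$, the expected number of pairs of labels $i_a$ is at most $3n^2$. Each pair fails with probability at most $(d+1)/N$. The labels $J$ repeat with probability at most $n^2/N$. This proves (b).

(c) Take $L^2$ and $L^4$ norms with respect to the uniform law on the labels. Consider a subspace of dimension $r$ whose projection matrix has a constant diagonal. On it, $\|\phi\|_\infty\le\sqrt r\,\|\phi\|_2$, so $\|\cdot\|_4$ is $r^{1/4}$-Lipschitz. A uniform unit vector in it satisfies $E\|\phi\|_4^4\le3$. Concentration on the sphere gives
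$$P(\|\phi\|_4>2+u)\le C\exp(-u^2\sqrt r/C).$$
By a union bound, all vectors of a random orthonormal basis have $L^4$ norm at most an absolute constant, except with probability $1/(2r)$.

The eigenprojections of $G$ commute with translations and so have constant diagonals. Hence $G$ has an eigenbasis with bounded $L^4$ norms. The remaining scores of the first block are $c_0^{-1/2}(z/\nu)\sum_a\phi(i_a)$, where $\phi\perp\mathbf 1$ belongs to this basis. Their fourth moments are at most $(\|\phi\|_4^4+3)/c_0^2$.

The scores of the second block are $\phi(J)$, where $\phi$ is an eigenvector of $\Gamma$ compressed to $\mathbf 1^\perp$. By orthogonal invariance, these eigenvectors can be taken to form a uniform random basis of $\mathbf 1^\perp$. We add the event that their $L^4$ norms are bounded to (A.6), at a cost of $1/N$ in probability.

The third block is isotropic, and $\kappa/4-\theta\in[\kappa/20,\kappa/2]$. The real Fourier basis gives it bounded scores.

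(d) On the good event, adding the traces of the three blocks gives
$$\lambda'+c_0(\lambda_1-\lambda')+\frac{\mathrm{tr}\,\Gamma}N-\frac{\mathbf 1^T\Gamma\mathbf 1}{N^2}+\frac\kappa{4N}.$$
Here $\mathrm{tr}(\Gamma)/N$ has mean $\kappa$ and variance $2\sigma^2/N$, while $\mathbf 1^T\Gamma\mathbf 1/N^2$ has mean $\kappa/N$. □

To apply the lemma, embed $Q$ in $\mathbb R^p$ and rotate it uniformly at random. The law of a uniformly rotated data matrix is determined by the law of its Gram matrix. So (b) also bounds the distance between $\bar P$ and the resulting mixture law of the *full data*. An honesty bound holds for every realization of the rotated $Q$ that lies in the class, and hence for the mixture.

**Proof of Theorem 2.3.** The groups $SL_2$ over prime fields have Cayley graphs of bounded degree with a uniform spectral gap (Selberg's theorem; see Lubotzky, 1994). By Bertrand's postulate, consecutive orders of these groups differ by a factor of at most 10. For each fixed $\varepsilon$, a power of the lazy walk gives a matrix $G$ as in Lemma A.3, with $d$ depending only on $\varepsilon$.

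Fix $\gamma\ge2$. Suppose that $\lambda'\ge\lambda_1/\gamma$ and that $D_0=\min(D,\lambda')$ satisfies $\sigma^2/\kappa\ll D_0\le\kappa$. Note that $D\le\gamma D_0$. Take a group of order $N\in[8\kappa/D_0,80\kappa/D_0]$ and put $\varepsilon=1/(2400\gamma)$. By (A-i), for large $p$,
$$2\kappa/N+8\lambda_2\le\lambda'/4+8\lambda_2<\lambda'.$$
Lemma A.3 then gives populations in $\mathcal P_N(M_0)$ with largest eigenvalue $\lambda'$, and a total variation bound $C_\gamma n^2D/\kappa$. If $N<1/\varepsilon$, this bound is trivial after enlarging $C_\gamma$. Honesty yields
$$\max\{\bar P(L>\lambda'),\ \bar P(U<\lambda')\}\le\alpha+C_\gamma n^2D/\kappa. \tag{A.9}$$

(i) Note that $\delta\le3\max(\lambda_1/\sqrt n,\kappa/n^2)$. Let $c\le1/2$.

If $\kappa/n^2\le\lambda_1/\sqrt n$, compare with the Gaussian populations in which $\lambda_1$ is replaced by $\lambda_1(1\pm c/\sqrt n)$. By (A-i), this remains the largest eigenvalue. The Kullback–Leibler divergence is at most $Cc^2$, so the total variation distance is at most $Cc$.

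Otherwise $\kappa/\lambda_1>n$. Take
$$\lambda'=\lambda_1+c\kappa/n^2\quad\text{or}\quad\lambda'=\lambda_1-c\min(\lambda_1,\kappa/n^2).$$
In both cases $\kappa\ge D_0=D\ge c\lambda_1^2/\kappa\gg\sigma^2/\kappa$. The right side of (A.9) is at most $\alpha+C_2c$. Taking $c$ small, and then dividing it by three, proves (i).

(ii) Take $\lambda'=\lambda_1/\gamma$ or $\lambda'=\gamma\lambda_1$ in (A.9). The conditions on $D_0$ hold because $\kappa/\lambda_1\to\infty$, and $n^2D/\kappa\to0$. □

**Proof of Theorem 2.4.** (i) In orthonormal coordinates on the centered subspaces,
$$A_1^TA_2=\lambda_1ab^T+Z,$$
where $a\sim N(0,I/(n_1-1))$, $b\sim N(0,I/(n_2-1))$ and $Z$ are independent. Condition on $Z$ and rotate it to diagonal form, with singular values $s_1\ge s_2\ge\cdots$. The upper left $2\times2$ block of $A_1^TA_2$ has determinant
$$\lambda_1(s_1a_2b_2+s_2a_1b_1)+s_1s_2 .$$

A standard normal variable falls within $\eta/3$ of a given point with probability at most $\eta/3$. Apply this first to the standardized $b_2$, and then conditionally to the standardized $a_2$. Except with probability $2\eta/3$, the determinant has absolute value at least $2\eta^2\lambda_1s_1/(9n)$.

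Except with probability $\eta/3$, we have $\|a\|\|b\|\le3/\eta$. The block then has norm at most $4\max(\lambda_1,s_1)/\eta$. Its smaller singular value is at most $\acute\lambda_2$. Therefore
$$P\{\min(\lambda_1,\|Z\|)>\Delta_0\}\le\eta. \tag{A.10}$$

Also $E(\|A_1^TA_2\|_F^2\mid A_1)\le\lambda_1\|A_1\|_F^2$. So $\eta\acute\lambda_1^2\le\lambda_1\|A_1\|_F^2$ except with probability $\eta$. When this holds, the condition in (2.1) implies $\Delta_0<\lambda_1$. Outside the event in (A.10), it follows that $\|Z\|\le\Delta_0$, and hence
$$\big|\acute\lambda_1-\lambda_1\|a\|\|b\|\big|\le\Delta_0 .$$
Since $q_-$ and $q_+$ are quantiles of $\|a\|\|b\|$, (i) follows.

(ii) We have $\acute\lambda_2\le\|Z\|=O_p(\sigma)=o_p(\lambda_1)$ and $\|A_1\|_F^2=O_p\{\mathrm{tr}(\Sigma)\}$. Also $\acute\lambda_1/\lambda_1=\|a\|\|b\|+o_p(1)$. So the condition in (2.1) holds with probability tending to one, and $\Delta_0=o_p(\lambda_1)$.

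(iii) We apply the theorem of Batson et al. (2012) to the complete graph. For every $N\ge2$ and $\varepsilon\in(0,1)$, it gives a weighted graph with at most $4N/\varepsilon^2$ edges whose Laplacian $\mathcal L$ satisfies
$$(1-\varepsilon)(I-\mathbf 1\mathbf 1^T/N)\preceq\mathcal L\preceq(1+\varepsilon)(I-\mathbf 1\mathbf 1^T/N).$$
Thus $G=I-\mathcal L$ is as in Lemma A.3, with $d=8/\varepsilon^2$.

Choose $N$ with $p^{1/2}\ll N\ll p^2/\lambda_1^2$. Put $\lambda'=1$ and $\varepsilon=\kappa/(30N\lambda_1)$. Then $N=o(p)$, $\varepsilon\to0$ and $N\varepsilon\to\infty$, so the lemma applies. Moreover, $d/N=O(N\lambda_1^2/p^2)\to0$.

Append to $Q$ an independent $N(0,\lambda'')$ coordinate, where $\lambda''=2\kappa/N+9=o(p^{1/2})$. The resulting population belongs to $\mathcal P_I$ and has largest eigenvalue $\lambda''$. Up to $o(1)$ in total variation, its sample Gram matrix has the law of
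$$\lambda_1gg^T+\mathcal W+\lambda''g'g'^T,$$
where $g,g'\sim N(0,I_n)$ and $\mathcal W\sim\mathrm{Wishart}_n(p-1,I)$ are independent.

For fixed $n$, $(\mathcal W-\kappa I)/\sqrt\kappa$ converges in total variation to a nondegenerate Gaussian law on symmetric matrices (see Bubeck et al., 2016). Translation is continuous in $L^1$, and $\lambda''/\sqrt\kappa\to0$. So the last term changes the law by $o(1)$. Honesty now gives $\bar P(L>\lambda'')\le\alpha+o(1)$. □

**Proof of Theorem 3.1.** (i) On $\mathcal P_N(M)$, we have $E\|x-\mu\|^4\le M\,\mathrm{tr}(\Sigma)^2$. Now $\mathrm{tr}(S)$ is a U-statistic with kernel $\|x-x'\|^2/2$, so its variance is at most $8M\,\mathrm{tr}(\Sigma)^2/n$. Hence $|\mathrm{tr}(S)/\mathrm{tr}(\Sigma)-1|\le b_n$ except with probability $\beta$. Theorems 2.1 and 2.2(i) give the claims.

(ii) Let the coverage be at least $c_1>0$. Use the populations leading to (A.9), with $\lambda'=(1+c)\lambda_1$. Since $n^2\rho$ is bounded, a small fixed $c>0$ makes the total variation distance at most $c_1/2$. Since $\rho\to0$, Lemma A.3(d) shows that these populations have contribution ratio $\{1+c+o_p(1)\}\rho$. Therefore the upper endpoint exceeds $(1+c/2)\rho$ with $\bar P$-probability at least $c_1/2-o(1)$, and it is not consistent. □

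## References

[S] The source note, on the asymptotic distributions of the NR and bias corrected CDM estimators of the largest eigenvalue with fixed sample size.

Bahadur, R. R. and Savage, L. J. (1956). *Ann. Math. Statist.* 27, 1115–1122.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.* 14.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Blanchard, G. and Fermanian, J.-B. (2021). arXiv:2109.01730.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49.

Bykhovskaya, A., Gorin, V. and Sodin, S. (2025). arXiv:2507.18554.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.

Hall, P., Marron, J. S. and Neeman, A. (2005). *J. R. Stat. Soc. B* 67, 427–444.

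Ishii, A., Yata, K. and Aoshima, M. (2014). Asymptotic distribution of the largest eigenvalue via geometric representations of high-dimension, low-sample-size data. *Sri Lankan J. Appl. Statist.*

Ishii, A., Yata, K. and Aoshima, M. (2016). *J. Statist. Plann. Inference* 170, 186–199.

Jung, S. and Marron, J. S. (2009). *Ann. Statist.* 37, 4104–4130.

Koltchinskii, V. and Lounici, K. (2017). *Bernoulli* 23, 110–133.

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS* 34.

Lubotzky, A. (1994). *Discrete Groups, Expanding Graphs and Invariant Measures.* Birkhäuser.

Martinez-Taboada, D. and Ramdas, A. (2026). arXiv:2605.15278.

Nakayama, Y. (2026). arXiv:2611.29058.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28.

Yata, K. and Aoshima, M. (2010). *J. Multivariate Anal.* 101, 2060–2077.

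Yata, K. and Aoshima, M. (2012). *J. Multivariate Anal.* 105, 193–215.
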